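\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ins}{\operatorname{ins}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Run}{\mathrm{Run}}

\title{Universal Computation in the Perfect Prediction Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every finite game with perfect information and strict preferences has a unique
Perfect Prediction Equilibrium (PPE), which Fourny, Reiche and Dupuy compute by
a forward induction along the play. This paper asks whether the outcome can be
predicted faster than it is played.

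We consider two players who move on a finite graph for at most $H$ periods and
collect discounted rewards. For every rational discount factor in $(0,1)$, we
construct such games, without chance moves and without ties at any finite
horizon, whose PPE carries out an arbitrary computation. As a consequence, it is
undecidable whether the PPE reaches a given terminal state for some $H$.
Moreover, for one fixed graph, finding the final state of the PPE from $H$ in
binary is EXPTIME-complete: a multitape Turing machine can do it in time
$O(H\log H)$, and none can do it in time $O(H/\log^4H)$.

When the discount factor is the inverse of an integer, the final state of the
Subgame Perfect Equilibrium is instead ultimately periodic in $H$, and the
corresponding question is decidable. The gap cannot be seen on explicit trees,
for which we improve the computation of the PPE to linear time.
\end{abstract}

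\section{Introduction}

The Perfect Prediction Equilibrium (PPE) of \citet{FRD} is a solution concept
for finite games in extensive form. Its players know the outcome in advance, and
an outcome is ruled out when this knowledge would make someone leave the path
that leads to it. Under strict preferences exactly one outcome survives, and it
is Pareto-optimal. The PPE is thus an alternative to the Subgame Perfect
Equilibrium (SPE), which is obtained by backward induction.

Computation has a special role in this theory: the prediction of the players is
correct because each of them can calculate it. Fourny, Reiche and Dupuy support
this with two algorithms, the faster of which takes time proportional to the
size of the tree multiplied by its depth. They also observe that the calculation
can be spread over the game, one step per move.

A long game, however, is usually given by a few rules and a number of periods.
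Players who calculate one step per move learn the outcome only when they get
there. One would like them to have a shortcut, as they do in the Take-or-Leave
game, whose PPE can be described for all lengths at once. We prove that in
general there is none.

\subsection{Two forms of induction}

Let $G$ be a finite graph with rewards on its edges, and let $G_H$ be the game in
which Peter and Mary move on $G$ for at most $H$ periods. For every rational
discount factor $\lambda\in(0,1)$, we show the following about the forward
induction that defines the PPE.

\begin{enumerate}
\item No algorithm can distinguish graphs whose PPE is one and the same path to a
terminal state for all large $H$ from graphs whose PPE reaches a terminal state
for no $H$ (Theorem~\ref{thm-undecidable}).
\item There is a fixed graph for which the final state of the PPE can be computed
from $H$ in time $O(H\log H)$, but not in time $O(H/\log^4H)$, on multitape
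Turing machines (Theorem~\ref{thm-lower}). This bound needs no complexity
assumption. Up to logarithmic factors, predicting this game takes as long as
playing it.
\end{enumerate}

Backward induction behaves differently. If $1/\lambda$ is an integer, the final
state of the SPE is an ultimately periodic function of $H$, which can be computed
from $G$ (Proposition~\ref{prop-spe}).

\subsection{The assumptions}

The games used for our lower bounds are:
\begin{description}
\item[finite, with perfect information and no chance moves,] so that the original
definition of the PPE applies to each $G_H$;
\item[with strict preferences] at every horizon $H$;
\item[played by two players,] the smallest number for which the PPE and the SPE
can differ;
\item[stationary,] in that the available moves and their rewards depend only on
the current state of a finite graph.
\end{description}

\subsection{Outline of the paper}

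Section~\ref{sec-preemption} recalls the PPE and shows on a small example how
preemption can evaluate a function. Section~\ref{sec-construction} turns this
example into a simulation of Turing machines and states the theorems.
Section~\ref{sec-related} discusses earlier work. The first annex gives two upper
bounds, including a linear-time algorithm for explicit trees. The second annex
contains all the proofs.

\section{Preemption as Computation}
\label{sec-preemption}

\subsection{Finite-state games}

\begin{definition}(Arena)
An \emph{arena} $G$ is a finite directed multigraph with an initial state. A
state without outgoing edges is \emph{terminal}; every other state belongs to
Peter or to Mary. Each edge $e$ carries a pair of rewards
$r(e)\in\mathbb Q^2$, the first for Peter and the second for Mary.

Fix a discount factor $\lambda\in(0,1)$. For a \emph{horizon} $H\ge1$, the game
$G_H$ is the tree of the paths of length at most $H$ from the initial state. Its
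outcomes are the paths that have length $H$ or end in a terminal state. The
payoffs of the outcome $e_0e_1\dots$ are $\sum_t\lambda^tr(e_t)$, and its
\emph{final state} is the state in which it ends.

The arena is \emph{strict} if, for every $H$, neither player gets the same payoff
from two outcomes of $G_H$.
\end{definition}

\subsection{The two principles as a threshold rule}

The PPE is defined by two principles, preemption and rational choice. We use them
only through the following characterization, which is the quick algorithm proved
correct in the annexes of \citet{FRD}.

\begin{quote}
\textbf{Threshold rule.} Start at the root, with all outcomes \emph{live}.
Suppose that player $p$ moves at the current node. For each child, consider the
live outcomes below it that $p$ prefers to all live outcomes below the other
children. This set is non-empty for exactly one child. The PPE moves to that
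child, and this set becomes the set of live outcomes.
\end{quote}

In other words, the best live outcome that a player passes up becomes a
\emph{threshold} which his or her final payoff must exceed. The live outcomes are
always those below the current node that exceed both thresholds. A node with a
single child changes nothing.

\subsection{Passing a number back and forth}

What Mary passes up is limited by Peter's threshold, and conversely. Each
threshold is therefore computed from the other one.

\begin{example}
\label{ex-relay}
Peter can Take the payoffs $(1.5,-9)$, or Leave. Mary can then Take, which lets
her choose among $(t,\,-t-0.5)$ for $t\in\{1,2,3\}$, or Leave. Finally Peter can
Take, which lets him choose among $(10+t^2,\,-t)$ for $t\in\{1,2,3\}$, or Leave,
which gives $(100,100)$.

Everybody Leaves. Peter's first threshold, $1.5$, restricts Mary's menu to
$t\ge2$, so her threshold becomes $-2.5$. This restricts Peter's menu to $t\le2$,
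so his next threshold is $10+2^2$. The number $2$ has gone from Peter to Mary and
has come back squared.
\end{example}

Any increasing function could replace the square. To go further, we need
increasing functions whose menus are generated by a finite graph, and whose
iteration is universal. We also need to choose among these functions without
disturbing the thresholds. The next section provides both.

\section{Construction of a Universal Take-or-Leave Game}
\label{sec-construction}

\subsection{Insertion machines}

Let $\Gamma=\{0,1,\dots,m\}$ with $m\ge1$. The letter $0$ is called the
\emph{blank}. We write $z|n$ for the prefix of length $n$ of a word $z$. For a
finite word $\tau$ and a finite or infinite word $y$, let $\ins_\tau(y)$ be $y$
with $\tau$ inserted immediately after its first blank. If $y$ has no blank, then
$\ins_\tau(y)=y$.

If $y$ starts with a word $x$ followed by a letter $\gamma$, then $\ins_\tau(y)$
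starts with $\ins_\tau(x)\gamma$. Hence $\ins_\tau$ preserves the first
difference between two words of equal length. In particular, it is strictly
increasing for the lexicographic order.

\begin{definition}(Insertion machine, ideal run)
An \emph{insertion machine} has finitely many states, some of them halting, a
non-halting initial state $s_0$, and an integer $d\ge1$. Its transition function
$\delta$ maps a non-halting state and a letter to a state and a word over
$\Gamma$ of length at most $d$.

The \emph{ideal run} from an infinite word $w_0$ is defined as follows. As long
as $s_k$ is not halting, step $k$ reads the first letter of $w_k=\sigma_kz_k$ and
sets
\[
(s_{k+1},\tau_k)=\delta(s_k,\sigma_k),\qquad w_{k+1}=\ins_{\tau_k}(z_k).
\]
\end{definition}

\begin{example}
From $1\,2\,0\,3\,0^\infty$, a step that inserts $4$ leads to
$2\,0\,4\,3\,0^\infty$. A further step that inserts $5$ leads to
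$0\,5\,4\,3\,0^\infty$.
\end{example}

Turing machines in this paper are deterministic and have any finite number of
tapes. Insertion machines simulate them with little loss of time.

\begin{lemma}(Universality)
\label{lem-machine}
From a Turing machine $\mathcal M$ one can compute an insertion machine with a
special letter $\$$, whose ideal run from $x\,\$\,0^\infty$ has the following
properties for every input $x$ of $\mathcal M$, written in letters other than
$\$$ and $0$.
\begin{enumerate}
\item It halts if and only if $\mathcal M$ halts on $x$, with the same verdict.
\item If $\mathcal M$ halts within $T\ge2$ steps, it has $O((T+|x|)\log^2T)$
steps.
\item It reads a blank exactly at the steps that immediately follow the reading
of $\$$.
\end{enumerate}
\end{lemma}

A finite game has room only for finite words, and this room shrinks as the
horizon approaches. The PPE will follow a truncated run.

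\begin{definition}($H$-run)
Fix a \emph{start letter} $\iota\in\{0,1\}$, and for $H\ge1$ put
\[
n_k=\max\Bigl(0,\Bigl\lceil\frac{H-3k-1}{6}\Bigr\rceil-d\Bigr).
\]
The \emph{$H$-run} is defined like the ideal run, except that
\[
w_0=\iota^{n_0}0^\infty,\qquad w_{k+1}=\ins_{\tau_k}(z_k|n_{k+1})\,0^\infty .
\]
Step $k$ \emph{fits} if $z_k|n_{k+1}$ contains a blank and all the non-blank
letters of $z_k$. A step that fits has the same effect as in the ideal run.
\end{definition}

\subsection{The game of a machine}
\label{sec-game}

Fix a machine and a start letter. Assume for now that $\lambda$ is rational and
$\lambda\le1/(8m)$; the last restriction is removed in
Section~\ref{sec-path}. Put $\mu=\lambda^6$, and give a word $y=y_0y_1\dots$ the
value
\[
[y]=\sum_i\mu^iy_i .
\]
Values are ordered like the words themselves, padded with blanks and compared
lexicographically.

An edge of \emph{duration} $j$ stands for a path of $j$ edges through new states.
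The first edge carries the rewards, and the others are forced and carry none.
Table~\ref{tab-arena} defines the arena, up to a small correction of the rewards.
Its initial state is the root, and $R_s$ is terminal when $s$ is halting.

\begin{table}[htbp]
\centering
\caption{The arena of a machine. Here $s$ ranges over the non-halting states,
$\sigma$ and $\gamma$ range over $\Gamma$, and $(s',\tau)=\delta(s,\sigma)$.}
\label{tab-arena}
\medskip
\begin{tabular}{|l|l|l|l|l|c|}
\hline
State & Owner & Move & Next state & Nominal rewards & Duration\\
\hline
root & Peter & Leave & $R_{s_0}$ & $(0,1)$ & $1$\\
 & & Take & $B$ & $(0,0)$ & $6d+1$\\
$R_s$ & Mary & announce $\sigma$ & $M_{s,\sigma}$ & $(\sigma,-\sigma)$ & $1$\\
$M_{s,\sigma}$ & Mary & Leave & $P_{s,\sigma}$ & $(1,0)$ & $1$\\
 & & Take & $C$ & $(0,0)$ & $1$\\
$P_{s,\sigma}$ & Peter & Leave & $R_{s'}$ & $(0,1)$, or $(1,1)$ if $s'$ halts & $1$\\
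 & & Take & $J_\tau$ & $(0,0)$ & $6d+1$\\
\hline
$B$ & Peter & write $\iota$ & $B$ & $\mu^{-d}(\iota,-\iota)$ & $6$\\
$C$ & Mary & write $\gamma$ & $C$ & $(\lambda^4\gamma,-\lambda\gamma)$ & $6$\\
$J_\tau$ & Peter & write $\gamma\ne0$ & $J_\tau$ & $\mu^{-d}(\gamma,-\gamma)$ & $6$\\
 & & write $0$ & $J'_\tau$ & $\mu^{-d}(\mu[\tau],0)$ & $6$\\
$J'_\tau$ & Peter & write $\gamma$ & $J'_\tau$ & $\mu^{-d}(\mu^{|\tau|}\gamma,-\gamma)$ & $6$\\
\hline
\end{tabular}
\end{table}

As long as nobody Takes, Peter decides whether to Take at time $3k$, Mary
announces a letter at time $3k+1$, and she decides whether to Take at time
$3k+2$. A player who Takes spends the rest of the game writing a word $y$, one
letter every six periods. Summing the discounted rewards gives the two menus.
\begin{itemize}
\item If Peter Takes at time $3k$, he writes any $y\in\Gamma^{n_k}$, which
contributes
\begin{equation}
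\label{eq-peter}
\lambda^{3k+1}\bigl([\ins_\tau(y)],\,-[y]\bigr).
\end{equation}
At the root, $y=\iota^{n_0}$ is forced and $\tau$ is understood to be empty.
\item If Mary Takes at time $3k+2$, she writes any $y\in\Gamma^{n'_k}$, where
$n'_k=\lceil(H-3k-3)/6\rceil$, which contributes
\begin{equation}
\label{eq-mary}
\lambda^{3k+1}\bigl(\mu[y],\,-\lambda^3[y]\bigr).
\end{equation}
\end{itemize}

We call the payoffs computed from Table~\ref{tab-arena} \emph{nominal}. They have
ties, which we break against the player who Takes, as in
Example~\ref{ex-relay}. After expanding all durations, put
$f(q)=\lambda^4(-1,1)$ if the state $q$ comes after a Take by Peter,
$f(q)=\lambda^4(1,-1)$ if it comes after a Take by Mary, and $f(q)=(0,0)$
otherwise. The actual rewards of an edge from $q$ to $q'$ are its nominal rewards
plus $\lambda f(q')-f(q)$. These corrections telescope, so that every outcome of
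$G_H$ satisfies
\begin{equation}
\label{eq-bonus}
\text{payoffs}=\text{nominal payoffs}+\lambda^Hf(\text{final state}).
\end{equation}
The arena does not depend on $H$.

\begin{lemma}(Strict preferences)
\label{lem-strict}
The arena is strict. Between two outcomes with different nominal payoffs for
player $p$, this player prefers the one with the greater nominal payoff. If $p$
Takes in the outcome $o$, then $p$ prefers to $o$ every other outcome that gives
$p$ the same nominal payoff.
\end{lemma}

\subsection{The equilibrium path}
\label{sec-path}

At time $3k$, Peter's threshold encodes the word $w_k$. Mary would like to
announce a small letter, but all letters below the first letter of $w_k$ are
preempted. She therefore announces exactly that letter, and the arena learns
which instruction to apply. The rest of the word then passes through her menu and
through his, where the insertion is made.

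\begin{lemma}(Simulation)
\label{lem-simulation}
For every $H\ge1$, nobody Takes in the PPE of $G_H$, and Mary's announcements are
the letters $\sigma_0,\sigma_1,\dots$ read by the $H$-run. In particular, for a
halting state $s$, the PPE ends in $R_s$ if and only if the $H$-run has $s_K=s$
for some $K$ with $3K+1\le H$.
\end{lemma}

The words $w_k$ are thus never written. They exist only as thresholds, set by
moves that the players decline.

Now let $\lambda\in(0,1)$ be any rational number. Choose $j$ with
$\lambda^j\le1/(8m)$, build the arena for the discount factor $\lambda^j$, and
give each of its edges duration $j$. Up to forced moves, the new game with
horizon $H$ is the former game with horizon $\lceil H/j\rceil$, with the same
payoffs. We call this \emph{stretching}. Thanks to it, the theorems below hold
however patient the players are.

\subsection{Undecidability}

\begin{theorem}(Undecidability of termination)
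\label{thm-undecidable}
Fix a rational $\lambda\in(0,1)$. From a Turing machine $\mathcal M$ one can
compute a strict two-player arena $G$ with a single terminal state, such that:
\begin{enumerate}
\item if $\mathcal M$ halts on the empty input, then one and the same path to the
terminal state is the PPE of $G_H$ for all sufficiently large $H$;
\item otherwise, there is no $H$ for which the PPE of $G_H$ reaches the terminal
state.
\end{enumerate}
Hence no algorithm distinguishes between these two cases.
\end{theorem}

The obstacle remains if the players are allowed to reason with proofs.

\begin{corollary}
\label{cor-proof}
Fix a rational $\lambda\in(0,1)$ and a consistent, computably axiomatized
extension of Peano arithmetic. There is a strict two-player arena whose PPE
reaches a terminal state at no horizon, while the theory does not prove this
fact.
\end{corollary}

\subsection{A lower bound for one fixed arena}

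With the start letter $1$, Peter's first threshold is a word whose length
measures the horizon. The machine reads a letter every three periods, while the
room for its word shrinks by only one letter every six periods. It therefore has
time to read this word to the end, and can use the horizon as its input.

\begin{theorem}(The horizon as an input)
\label{thm-horizon}
Fix a rational $\lambda\in(0,1)$. Let $A$ be a set of integers $N\ge2$ that a
Turing machine decides in time $O(N/\log^2N)$, given $N$ in binary. There are a
strict two-player arena $G$ with terminal states Yes and No, and positive integers
$a,a'$, such that for every $N\ge2$ the PPE of $G_{aN+a'}$ ends in Yes if
$N\in A$, and in No otherwise.
\end{theorem}

\begin{theorem}(Prediction is almost as slow as play)
\label{thm-lower}
For every rational $\lambda\in(0,1)$ there is a strict two-player arena $G$ with a
terminal state Yes, such that the question whether the PPE of $G_H$ ends in Yes,
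given $H$ in binary,
\begin{enumerate}
\item is EXPTIME-complete, and
\item is not decided by any Turing machine in time $O(H/\log^4H)$.
\end{enumerate}
For this arena, the final state of the PPE can be computed in time $O(H\log H)$.
\end{theorem}

\subsection{Comparison with the Subgame Perfect Equilibrium}

The tree $G_H$ can be enormous, and one might suspect that every solution concept
is hard on it. This is not so.

\begin{proposition}(Periodicity of backward induction)
\label{prop-spe}
Let $\lambda=1/b$ for an integer $b\ge2$, and let $G$ be a strict arena. The final
state of the SPE of $G_H$ is an ultimately periodic function of $H$, and a
preperiod and a period can be computed from $G$ and $b$.
\end{proposition}

For these discount factors, it is therefore decidable whether the SPE ends in a
given state for some $H$, or for all large $H$. For a fixed arena, its final
state is found in time $O(\log H)$. This applies in particular to the arenas of
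Theorems~\ref{thm-undecidable} and~\ref{thm-lower}.

\section{Related Work}
\label{sec-related}

\subsection{Perfect Prediction}

The closest work is that of \citet{FRD}, which builds on the analysis of
Take-or-Leave games by \citet{Dupuy}. From it we take the equilibrium and the
threshold rule. Our arenas differ from Dupuy's games in that a Take opens a menu
of outcomes, and the line of Leave moves can branch. \citet{Normal,Minkowski}
extends the concept to games in normal form and to imperfect information, again
by eliminating outcomes from an explicit list. We know of no earlier
undecidability or hardness result for the PPE.

\subsection{Hard equilibrium problems on graphs}

\citet{UW09,UW11} prove that the existence of Nash equilibria with prescribed
payoffs is undecidable in several classes of multiplayer games of infinite
duration, with randomness in the game or in the strategies. \citet{BFGR} prove
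that non-cooperative rational synthesis is undecidable when preferences are given
by automata. For deterministic discounted games, \citet{BRV} show that rational
verification is at least as hard as the target discounted-sum problem. These
problems quantify over a set of equilibria. In our games the equilibrium is
unique, and the difficulty lies in following it.

For finite horizons given in binary, \citet{BKNPS} prove EXPTIME-completeness for
Markov decision processes. Their process is part of the input and has chance
moves, whereas the arena of Theorem~\ref{thm-lower} is fixed and deterministic.
That backward induction can cycle in general-sum games was observed by
\citet{ZGL}. The rounding arguments behind Propositions~\ref{prop-spe}
and~\ref{prop-poly} are in the spirit of the work of \citet{BH} on discounted-sum
automata.

\citet{Binmore} raises a different objection to perfectly reasoning players, by
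applying a diagonal argument to players who are themselves Turing machines. Our
argument involves no model of the players: the machine is in the payoffs.

\subsection{Computing with one number}

\citet{KCG} show that piecewise-monotone maps in one dimension can simulate
Turing machines. Our thresholds follow a map of this kind. What has to be added is
that the map is generated by preemption in a finite arena without ties, and that
the simulation takes almost linear time. Insertion machines are relatives of the
tag systems of \citet{Post}. The recursion in Lemma~\ref{lem-machine} follows
\citet{HS} and \citet{PF}. The correction of rewards in \eqref{eq-bonus} is the
usual potential transformation \citep{NHR}.

\section{Conclusion}

With two players and a finite graph, preemption can carry out any computation.
Consequently, the forward induction that defines the PPE cannot in general be
replaced by a substantially faster calculation, nor by an effective analysis of
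all horizons at once. Table~\ref{tab-summary} compares the two equilibria.

\begin{table}[htbp]
\centering
\caption{Computing the SPE and the PPE, for two players with strict preferences.
The last three rows concern arenas for which $1/\lambda$ is an integer.}
\label{tab-summary}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & SPE & PPE\\
\hline
Explicit tree with $n$ nodes & $\Theta(n)$ & $\Theta(n)$\\
\hline
Final state, any fixed arena & $O(\log H)$ & $H^{O(1)}$\\
\hline
Final state, arena of Theorem~\ref{thm-lower} & $O(\log H)$ &
$O(H\log H)$, not $O(H/\log^4H)$\\
\hline
Terminal state reached for some $H$ & Decidable & Undecidable\\
\hline
\end{tabular}
\end{table}

Like the PPE itself, our results are ordinal. They concern which outcome is
reached, and not the approximation of discounted payoffs, on which late moves
have little effect. The construction uses exactly chosen rewards, and interests
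that are partly shared and partly opposed. We leave open the cases of zero-sum
arenas and of undiscounted rewards.

\section{Annex -- Algorithms}

The quick algorithm of \citet{FRD} may scan the remaining tree at every move. This
can be avoided by following heavy paths in the sense of \citet{ST}.

\begin{proposition}(Explicit trees)
\label{prop-linear}
The PPE of a two-player game with strict preferences, given as a tree with $n$
nodes and leaves, can be computed in $O(n)$ operations, where a comparison of
payoffs counts as one operation. This is optimal.
\end{proposition}

For arenas, the tree need not be built at all.

\begin{proposition}(Arenas)
\label{prop-poly}
Let $\lambda=1/b$ for an integer $b\ge2$, and let $G$ be a strict arena with
integer rewards of absolute value at most $W$. The PPE of $G_H$ can be computed in
time polynomial in $H$, $W$, $\log b$ and the size of the graph.
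\end{proposition}

Rational rewards can be scaled to integers. For these discount factors, the
problem of Theorem~\ref{thm-lower} therefore stays in EXPTIME when the arena is
part of the input.

\section{Annex -- Proofs}

\subsection{The lemmas}

\begin{proof}(Lemma~\ref{lem-machine})
We first build some operations on words, and then a recursive simulation.

\emph{1. Sweeps.} Call the letters other than $\$$ and $0$ \emph{work letters},
and write $\#$ for the word $\$0$. Between two operations, the word of the machine
is a list of \emph{segments} made of work letters, each followed by $\#$, and then
$0^\infty$.

A \emph{sweep} starts from $x\#y$, where $x$ is the first segment, and reads
$x\#$. It may insert words while reading $x\$$, and it inserts nothing when it
reads the blank. Each insertion lands immediately after the blank of this $\#$,
hence in front of the earlier insertions. Let $F$ be a deterministic finite-state
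transducer, with initial and final outputs, that writes work letters and $\#$.
Then one sweep of $|x|+2$ steps can perform
\[
x\,\#\,y\ \longmapsto\ \rev(F(x))\,y,
\]
where $\rev$ reverses a word and treats $\#$ as one letter. The last state of $F$
remains available to the machine. Our machine performs only sweeps, which gives
property~3.

\emph{2. Operations.} Each of the following takes a bounded number of sweeps.
\begin{itemize}
\item \emph{Reverse} the first segment: use $F(x)=\#x$.
\item \emph{Rewrite} it with a transducer $F'$ that writes work letters: use
$F(x)=\#F'(x)$, then reverse.
\item \emph{Merge} it with the second segment: reverse, then use $F(x)=x$.
\item \emph{Cut} it into two segments at a marker: reverse, then use the
transducer that writes $\#$ and copies its input, with $\#$ in place of the
marker.
\end{itemize}
Cutting, reversing and merging reverses a marked prefix of the first segment.
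Three prefix reversals exchange two pieces at its front:
\[
uv\ \mapsto\ \rev(u)v\ \mapsto\ \rev(v)u\ \mapsto\ vu .
\]
Hence a bounded number of marked pieces of the first segment can be \emph{permuted}
in any fixed way. All these operations take time linear in the length of the first
segment.

\emph{3. Stacks.} Replace each tape of $\mathcal M$ by two stacks. In one step, the
resulting machine pops one symbol from each of its $r$ stacks and pushes at most
two symbols on each. The stacks are infinite, and consist of a filler symbol below
some depth. All stack symbols are work letters, and the state of $\mathcal M$ is
kept in the state of the insertion machine. Any $t$ consecutive steps examine only
the top $t$ symbols of each stack, and change each height by at most $t$.

A \emph{frame of order $j$} is a segment that contains $j$ in unary, a flag saying
whether the frame is outermost, and words $x_1,\dots,x_r$ that are top portions of
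the stacks. The procedure $\Run(j)$ is applied when the first segment is a frame
of order $j$ with all $|x_i|\ge2^j$. It updates the $x_i$ by $2^j$ steps of
$\mathcal M$. If $\mathcal M$ halts meanwhile, the insertion machine halts with the
same verdict.

$\Run(0)$ reads the top symbols in one rewriting and updates them in another. For
$j\ge1$, $\Run(j)$ does the following twice.
\begin{enumerate}
\item[(a)] Mark all symbols of every $x_i$. Then erase the first, third,
fifth, \dots\ mark of every $x_i$, and do this $j-1$ times in all, ticking off the
unary counter. The first remaining mark of $x_i$ is on its $2^{j-1}$-th symbol.
\item[(b)] Move the counter and these $r$ prefixes of length $2^{j-1}$ to the
front. Decrease the counter, remove the marks and ticks, and cut off a frame of
order $j-1$. The second segment keeps the remainders of the $x_i$, the former
flag, and a label saying which of the two repetitions is in progress.
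\item[(c)] Apply $\Run(j-1)$. Then merge, put each updated prefix back in front of
its remainder, and restore the counter and the flag.
\end{enumerate}
After the first repetition we still have $|x_i|\ge2^{j-1}$, so the second one is
possible. When a call ends, the flag of its frame and the label in the next
segment say how to continue. Finitely many states therefore suffice.

\emph{4. The main loop and its cost.} Rewrite the input as an outermost frame of
order $0$. For $j=0,1,2,\dots$, append $2^j$ fillers to each $x_i$, by appending
one and doubling it $j$ times; then apply $\Run(j)$ and increase the counter.
Between calls, the outermost frame contains every stack symbol other than the
fillers at the bottom, so that appending fillers is legitimate. This gives
property~1.

An inner frame of order $j$ has length $O(2^j)$ throughout. The cost $c_j$ of
$\Run(j)$ on it satisfies $c_j\le2c_{j-1}+O(j2^j)$, so
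$c_j=O((j+1)^22^j)$. The outermost frame has length $O(2^j+|x|)$ at stage $j$,
which therefore costs $O((j+1)^22^j+(j+1)|x|)$. The stages $j\le\log_2T$ simulate
at least $T$ steps, and summing their costs gives property~2.
\end{proof}

\begin{proof}(Lemma~\ref{lem-strict})
Fix $H$. By Table~\ref{tab-arena}, \eqref{eq-peter} and \eqref{eq-mary}, each
nominal payoff is a polynomial in $\lambda$. Call the coefficient of $\lambda^t$
its \emph{digit at position $t$}. Peter's Leave moves contribute at positions
$\equiv0\pmod3$, announcements at positions $\equiv1$, and Mary's Leave moves at
positions $\equiv2$. A Take contributes at positions $\equiv1$ that lie beyond all
earlier contributions. Hence all digits are integers in $[-m,m]$. By the
definitions of $n_k$ and $n'_k$, they vanish beyond position $H+3$.

We have $2m\lambda/(1-\lambda)\le2/7<1/2$. Two different digit sequences are thus
compared by their first differing digit, and their values differ by more than
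$\lambda^{H+3}/2$. The correction \eqref{eq-bonus} changes a difference by at most
$2\lambda^{H+4}\le\lambda^{H+3}/4$. This proves the second assertion.

Divide the outcomes into three classes, according to whether Peter, Mary or nobody
Takes. We claim that within a class, the digits of either player determine the
outcome.

\emph{Peter's digits.} The positions $\equiv2$ give the number $k$ of Mary's Leave
moves, and the positions $1,4,\dots,3k-2$ give her first $k$ announcements. So the
first $3k$ moves are known. If Peter Takes, he does so at time $3k$, and the later
digits give $[\ins_\tau(y)]$, hence $y$. If Mary Takes, she does so at time $3k+2$,
and the later digits give her last announcement and $y$. If nobody Takes, at most
two moves remain, a Leave and an announcement. Their number is determined by $H$
and the known moves, and the announced letter is the digit at position $3k+1$.

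\emph{Mary's digits.} The positions $\equiv0$ give the number of Peter's Leave
moves. If there is none, the outcome is the unique one in which he Takes at the
root. If there are $k+1$, the positions $1,4,\dots,3k-2$ determine the first $3k+1$
moves. If there is a further announcement, it is read at position $3k+1$. If
somebody then Takes, the class says who, and the positions $3k+4+6i$ give $y$. If
nobody Takes, only a Leave by Mary can follow the announcement, and the length of
the outcome is determined by $H$ and the known moves.

This proves the claim. Two outcomes with the same nominal payoff for $p$ therefore
lie in different classes. Their corrections \eqref{eq-bonus} differ, and the
correction for $p$ is lowest in the class where $p$ Takes. The first and third
assertions follow.
\end{proof}

\begin{proof}(Lemma~\ref{lem-simulation})
Let $s_k$, $w_k=\sigma_kz_k$ and $\tau_k$ refer to the $H$-run. We prove the
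following by induction, for every $k$ such that $3k<H$ and $s_k$ is defined.

\begin{quote}
$(*_k)$ In the first $3k$ moves of the PPE, nobody Takes and the announcements are
$\sigma_0,\dots,\sigma_{k-1}$. At the node reached, all outcomes below Peter's
Leave are live. Some outcome below his Take is live, and in the one he likes best,
the Take contributes $\lambda^{3k+1}[w_k]$ to his nominal payoff.
\end{quote}

The statement $(*_0)$ holds by \eqref{eq-peter}. Assume $(*_k)$. We follow the next
three moves, stopping if the game ends. All comparisons use
Lemma~\ref{lem-strict}.

\emph{Time $3k$: Peter Leaves.} His Leave leads to $R_{s_k}$. If $s_k$ is halting,
it gives him the digit $1$ at position $3k$, against $0$ for a Take. He Leaves and
the game ends.

Suppose that $s_k$ is not halting. For an outcome below Leave, let $(X,Y)$ be the
part of its nominal payoffs collected from time $3k+1$ on, divided by
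$\lambda^{3k+1}$. The Leave itself pays Peter nothing, and ties are broken against
his Take. So he prefers this outcome to all live outcomes below Take exactly when
\begin{equation}
\label{eq-threshold-peter}
X\ \ge\ [w_k]=\sigma_k+\mu[z_k].
\end{equation}
Such outcomes exist. If $H\ge3k+3$, every outcome in which Mary announces
$\sigma_k$ and then Leaves has
\begin{equation}
\label{eq-slack}
X\ \ge\ \sigma_k+\lambda\ >\ [w_k].
\end{equation}
If $H\le3k+2$, then $n_k=0$, so $[w_k]=0$ and all outcomes below Leave satisfy
\eqref{eq-threshold-peter}. Hence Peter Leaves, and the live outcomes become those
that satisfy \eqref{eq-threshold-peter}.

\emph{Time $3k+1$: Mary announces $\sigma_k$.} After the announcement $\sigma$, the
first digits of $X$ and $Y$ are $\sigma$ and $-\sigma$. No outcome with
$\sigma<\sigma_k$ is live, and we have just seen that some outcome with
$\sigma=\sigma_k$ is. Mary prefers every outcome with $\sigma=\sigma_k$ to every
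outcome with $\sigma>\sigma_k$. So she announces $\sigma_k$, and no live outcome
below this announcement is lost.

\emph{Time $3k+2$: Mary Leaves.} By \eqref{eq-mary}, if she Takes and writes $y$,
then
\[
(X,Y)=\bigl(\sigma_k+\mu[y],\ -\sigma_k-\lambda^3[y]\bigr).
\]
This outcome is live exactly when $[y]\ge[z_k]$. Equality is attained, because
$z_k$ is blank beyond its first $n'_k$ letters. Indeed, either $n_k=0$ and $z_k$ is
entirely blank, or $z_k$ is blank beyond its first
\[
n_k+d-1=\Bigl\lceil\frac{H-3k-7}{6}\Bigr\rceil\le n'_k
\]
letters. So Mary prefers an outcome below Leave to all live outcomes below Take
exactly when
\begin{equation}
\label{eq-threshold-mary}
Y\ \ge\ -\sigma_k-\lambda^3[z_k].
\end{equation}
All outcomes below her Leave are live, by \eqref{eq-slack}. If $H=3k+3$, there is
one such outcome, and it has $Y=-\sigma_k$. If $H>3k+3$, consider the outcomes in
which Peter Leaves at time $3k+3$. The digits of $Y$ start with $-\sigma_k,0,1$, so
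all these outcomes have $Y>-\sigma_k$. In both cases
\eqref{eq-threshold-mary} can be met. Hence Mary Leaves, and the live outcomes
become those below her Leave that satisfy \eqref{eq-threshold-mary}.

\emph{The induction step.} Let $3k+3<H$. We have just seen that all outcomes below
Peter's next Leave are live. By \eqref{eq-peter}, if he Takes and writes
$y\in\Gamma^{n_{k+1}}$, then $Y=-\sigma_k-\lambda^3[y]$. This outcome is live
exactly when $[y]\le[z_k]$, and the greatest such $y$ is $z_k|n_{k+1}$. Since
$\ins_{\tau_k}$ is increasing, this is the word that Peter likes best. It
contributes
\[
\lambda^{3k+4}\,[\ins_{\tau_k}(z_k|n_{k+1})]=\lambda^{3k+4}\,[w_{k+1}]
\]
to his nominal payoff, which proves $(*_{k+1})$.
\end{proof}

\subsection{The theorems}

\begin{proof}(Theorem~\ref{thm-undecidable})
Take the machine of Lemma~\ref{lem-machine}, with its halting states merged into
one, and let $\iota=0$. Add two initial steps, of which the first inserts $\$0$ and
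the second inserts nothing. In the ideal run from $0^\infty$, they read two blanks
and produce $\$0^\infty$, which encodes the empty input.

We must prevent truncation from causing a spurious halt. Add the following guard:
if, after the first two steps, the machine reads a blank that does not immediately
follow $\$$, then it enters a non-halting state and stays there. By property~3, the
ideal run is unaffected. Let $G$ be the arena of this machine. Stretching preserves
both conclusions of the theorem, so we may assume $\lambda\le1/(8m)$.

Suppose that $\mathcal M$ halts. Then the ideal run is finite, and for all large
$H$ all its steps fit. The $H$-run is then the ideal run, and
Lemma~\ref{lem-simulation} gives the first conclusion.

Suppose that $\mathcal M$ does not halt, and fix any $H$. For infinite words, write
$w\sqsubseteq w^*$ if they are equal or if $w$ has a blank at the first position
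where they differ. Use stars for the ideal run. We claim that
$w_k\sqsubseteq w_k^*$ whenever the two runs have read the same letters in steps
$0,\dots,k-1$.

This holds for $k=0$. Suppose that it holds for $k$ and that
$\sigma_k=\sigma_k^*$. Both runs then insert the same word $\tau$, and
$z_k\sqsubseteq z_k^*$. For $y=z_k|n_{k+1}$, it follows that
$y0^\infty\sqsubseteq z_k^*$. There are two cases.
\begin{itemize}
\item If $y$ contains a blank, then $w_{k+1}=\ins_\tau(y0^\infty)$. Since
$\ins_\tau$ preserves first differences, $w_{k+1}\sqsubseteq w_{k+1}^*$.
\item If $y$ contains no blank, then it is a prefix of $z_k^*$, and hence of
$w_{k+1}^*$. So $w_{k+1}=y0^\infty\sqsubseteq w_{k+1}^*$.
\end{itemize}
This proves the claim.

If the two runs always read the same letters, the $H$-run never halts. Otherwise,
at the first step where they differ, the $H$-run reads a blank and the ideal run
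does not. This step is not one of the first two, and by property~3 the previous
letter was not $\$$. The guard applies, and again the $H$-run never halts.
Lemma~\ref{lem-simulation} gives the second conclusion.
\end{proof}

\begin{proof}(Corollary~\ref{cor-proof})
Consider the arenas of Theorem~\ref{thm-undecidable}. The statement that the PPE
reaches the terminal state for some $H$ is a $\Sigma_1$ sentence. When it is true,
the theory proves it and, being consistent, does not refute it. If the theory
refuted it whenever it is false, then enumerating proofs would decide the halting
problem.
\end{proof}

\begin{proof}(Theorem~\ref{thm-horizon})
\emph{1. A machine for unary inputs.} We use the operations from the proof of
Lemma~\ref{lem-machine}, with $1$ as a work letter and two further work letters as
binary digits. Starting from $1^N\#0^\infty$, repeatedly rewrite the segment $1^ix$
as $1^{\lfloor i/2\rfloor}\beta x$, where $\beta$ is the binary digit $i\bmod2$,
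until no $1$ remains. This produces $N$ in binary in $O(N)$ steps. By
Lemma~\ref{lem-machine}, $O(N)$ further steps decide whether $N\in A$.

Each step inserts a bounded number of letters. So there is an integer $\kappa\ge1$
such that, for all $N\ge2$, this ideal run halts within $\kappa N$ steps, and all
its words are blank beyond their first $\kappa N-1$ letters.

\emph{2. Reading the horizon.} Put $c=4\kappa$ and $\iota=1$. Precede the machine
by a phase that reads letters $1$ and counts them modulo $c$. It inserts $1\#$ when
it reads the $c$-th one, inserts $1$ at each later multiple of $c$, and inserts
nothing otherwise. The phase ends when it reads a blank. In the ideal run, it turns
$1^{cN}0^\infty$ into $1^N\#0^\infty$ in $cN+1$ steps. Let $d$ bound the lengths of
all insertions of the combined machine.

Put $n=cN$ and $H=6(n+d)$. Then $n_k=\max(0,\,n-\lfloor k/2\rfloor)$, and the
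$H$-run starts from $1^n0^\infty$. We check that all its steps fit.

For $k<n$ we have $z_k=1^{n-k-1}\,0\,v\,0^\infty$, where $v$ is empty if $k<c$, and
$v=1^{\lfloor k/c\rfloor}\$$ otherwise. Since $c\ge4$, we have
$|v|\le2\lfloor k/c\rfloor\le\lfloor k/2\rfloor$. The prefix $1^{n-k-1}0v$
therefore has length at most
\[
n-k+\lfloor k/2\rfloor=n-\lfloor(k+1)/2\rfloor=n_{k+1},
\]
so step $k$ fits. The remaining steps have $n\le k\le n+\kappa N$. They fit because
\[
n_{k+1}\ \ge\ n-\frac{n+\kappa N+1}{2}=\frac{3\kappa N-1}{2}\ \ge\ \kappa N .
\]

The $H$-run thus halts with the right verdict after $K\le n+1+\kappa N$ steps, and
$3K+1\le H$. By Lemma~\ref{lem-simulation}, the arena of this machine proves the
theorem with $a=6c$ and $a'=6d$. If it has to be stretched by a factor $j$, both
constants are multiplied by $j$.
\end{proof}

\begin{proof}(Theorem~\ref{thm-lower})
The time hierarchy theorem states that if $t_2$ is time-constructible and
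$t_1\log t_1=o(t_2)$, then some language is decidable in time $O(t_2)$ but not in
time $O(t_1)$ \citep{HS}. Let $L_0$ be a binary language decidable in time
$O(2^\ell/\ell^2)$, but not in time $O(2^\ell/\ell^4)$, on inputs of length $\ell$.
By polynomial padding, there is also an EXPTIME-complete binary language $L_1$
decidable in time $O(2^\ell/\ell^2)$.

Let $A$ consist of the integers whose binary expansion is $10x$ with $x\in L_0$, or
$11x$ with $x\in L_1$. It is decidable in time $O(N/\log^2N)$. Let $G$ be its arena
from Theorem~\ref{thm-horizon}. An input $x$ of length $\ell$ corresponds to a
horizon $H=aN+a'=\Theta(2^\ell)$, which is computable in time polynomial in $\ell$.
So the problem is EXPTIME-hard because of $L_1$. An algorithm with running time
$O(H/\log^4H)$ would decide $L_0$ in time $O(2^\ell/\ell^4)$, which is impossible.

For the upper bound, Lemma~\ref{lem-simulation} shows that it suffices to compute
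$O(H)$ steps of the $H$-run (of the $\lceil H/j\rceil$-run after stretching). Write
the current word as $u\,0\,v\,0^\infty$, where $u$ has no blank. Keep $u$ and $v$ on
two stacks with their first letters on top, and keep their lengths and $n_k$ in
binary counters. Reading a letter pops $u$, and an insertion pushes on $v$.
Truncation only lowers the length counters, and symbols below the recorded lengths
are ignored. When $u$ is empty and the blank is read, the letters of $v$ before its
first blank are moved to the first stack through an auxiliary tape, and that blank
becomes the new separator. Only $O(H)$ letters are ever created, and each is moved
in this way at most once. The total time is $O(H\log H)$, which also places the
problem in EXPTIME.
\end{proof}

\subsection{The propositions}

\begin{proof}(Proposition~\ref{prop-spe})
Scale the rewards to integers of absolute value at most $W$. Give each terminal
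state a loop with zero rewards, which changes neither payoffs nor final states. Run
backward induction on the states, breaking ties at unreachable states by a fixed
order of the edges. With $h$ periods left, let $V_h^p(q)$ be the payoff of player
$p$ from state $q$, and let $g_h(q)$ be the next state. Put
\[
D_h^p(q,q')=V_h^p(q)-V_h^p(q')\ \in\ [-4W,4W].
\]

Call $(\lfloor x\rfloor,\lceil x\rceil)$ the \emph{type} of a real number $x$. For
an integer $i$, the type of $x$ determines the type of $i+x/b$, and in particular
its sign. Let $\Theta_h$ be the table of the types of all $D_h^p(q,q')$.

With $h+1$ periods left, player $p$ compares two edges $e,e'$, leading to
$q_e,q_{e'}$, by the sign of
\[
r_p(e)-r_p(e')+D_h^p(q_e,q_{e'})/b .
\]
So $\Theta_h$ determines the edge chosen at each state, and hence $g_{h+1}$. When
$e$ and $e'$ are the edges chosen at $q$ and $q'$, the same expression equals
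$D_{h+1}^p(q,q')$. So $\Theta_h$ also determines $\Theta_{h+1}$.

The final state of the SPE of $G_H$ is the image of the initial state under
$\Phi_H=g_1\circ\dots\circ g_H$. Since $\Phi_{h+1}=\Phi_h\circ g_{h+1}$, the pair
$(\Theta_h,\Phi_h)$ evolves by a computable map on a finite set. Iterating this map
until a pair repeats gives a preperiod and a period.
\end{proof}

\begin{proof}(Proposition~\ref{prop-linear})
Compute the sizes of all subtrees once. Suppose that the PPE has reached a node
$v_0$, with known thresholds. Follow the path $v_0,v_1,\dots,v_\ell$ that always
enters a largest subtree, down to a leaf. For $i<\ell$, let $S_i$ be the set of
outcomes below $v_i$ but not below $v_{i+1}$, and let $S_\ell=\{v_\ell\}$.

Scan $S_0,\dots,S_\ell$ in this order. Call $i$ \emph{active} if some outcome of
$S_i$ exceeds both current thresholds. If $i<\ell$ is active, raise the threshold
of the player at $v_i$ to his or her best payoff among these outcomes. Record the
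thresholds in force just before $S_i$ is scanned, and let $E_i$ be the set of
outcomes below $v_i$ that exceed them. Then $E_0$ is the live set. Moreover,
$E_{i+1}$ consists of the outcomes of $E_i$ below $v_{i+1}$ that the player at
$v_i$ prefers to all of $E_i\cap S_i$. By the threshold rule, the PPE follows the
path, with live sets $E_i$, exactly as long as these sets are non-empty.

Some index is active, since $E_0\ne\emptyset$. Let $j$ be the last one. Then
$E_j\ne\emptyset$, so the PPE reaches $v_j$. If $j=\ell$, we are done. Otherwise the
thresholds do not change after $S_j$ is scanned, and no later outcome exceeds them,
so $E_{j+1}=\emptyset$. One direct application of the threshold rule at $v_j$ then
leads to a child other than $v_{j+1}$. Its subtree has at most half the size of the
subtree of $v_0$, and we repeat from there.

Each repetition takes time linear in the size of the current subtree, so the total
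is $O(n)$. For optimality, in a tree of depth one the PPE is the best leaf for the
player at the root, and finding it requires looking at every leaf.
\end{proof}

\begin{proof}(Proposition~\ref{prop-poly})
All payoffs are multiples of $b^{-H}$ in $[-2W,2W]$. By binary search, one
application of the threshold rule reduces to polynomially many tests of the
following kind: given multiples $\alpha,\beta$ of $b^{-H}$, is there an outcome
below a given node with payoffs at least $(\alpha,\beta)$?

Answer such a test by a breadth-first search. A path of length $t$ that has paid
Peter $x$ so far has the \emph{residual} $\rho=b^t(\alpha-x)$. An edge $e$ changes
it to $b(\rho-r_{\mathrm{Peter}}(e))$, and Peter's demand is met if $\rho\le0$ at
the end. If $\rho>2W$, no continuation meets it, and the path can be dropped. If
$\rho<-2W$, every continuation meets it, and $\rho$ can be replaced by $-\infty$.
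Since $\rho\in b^t\alpha+\mathbb Z$, at most $4W+2$ residuals remain at each depth.
The same holds for Mary.

Paths with the same length, last state and residuals can be identified. Each depth
then has at most $(4W+2)^2$ paths per state, described by numbers of polynomial
length. So each test takes polynomial time, and the threshold rule is applied at
most $H$ times.
\end{proof}

\end{document}
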